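# Searching versus Counting in Robust Interactive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class-conditional queries give exponential savings over passive learning when labels are clean. Balcan and Hanneke showed that label noise removes most of these savings. We ask whether a better-designed query could do more, and we answer for all *first-order* queries at once. These are the questions about the labeled pool that can be phrased with "and", "or", "not", "there is" and "for all", or more generally computed by small constant-depth circuits.

In the agnostic case with noise rate $\eta$, every class of VC dimension $d\ge2$ requires $\tilde\Omega(d\eta^2/\epsilon^2)$ such queries. Under random classification noise of rate $\alpha$ and with a polynomial-size pool, conjunctions and halfspaces in dimension $d\ge \mathrm{polylog}(1/\epsilon)$ require $\tilde\Omega(\alpha d/\epsilon)$, although $d$ counting queries learn conjunctions. Class-conditional queries attain both bounds. We also identify a single query that, under random classification noise, is as strong as all first-order queries together. This holds for every class and every marginal distribution, up to a factor $\tilde O(d)$ in the number of queries and a quasi-polynomial increase in the pool.

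## 1. Introduction

In many learning problems unlabeled data are plentiful, while the attention of an expert is scarce. Active learning conserves that attention by choosing which examples to have labeled. An expert can also answer other questions, and some of them are far more informative than a label while taking little more time.

Balcan and Hanneke (2012) studied a basic example, the *class-conditional query*. The learner displays a set of unlabeled examples, names a class, and asks the expert to point to a member of that class if there is one. Without noise, $\tilde O(d)$ such queries learn any class of VC dimension $d$ to error $\epsilon$. Balcan and Hanneke found that this gain is fragile. With agnostic noise of rate $\eta$, the query complexity is $\tilde\Theta(d+d\eta^2/\epsilon^2)$. Even when labels are only flipped independently with probability $\alpha$, these queries improve on label requests by no more than a factor of order $\alpha$.

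Many other queries have been proposed since, including seed queries (Bressan et al., 2022) and region queries (Kontonis, Ma and Tzamos, 2024a). Kontonis, Ma and Tzamos (2024b) observed that such queries share this fragility. They recovered a polylogarithmic dependence on $1/\epsilon$ for noisy halfspaces by means of *threshold statistical queries*, which ask the expert to compare a sum over many examples with a threshold. For the agnostic case they proved a lower bound of order $1/\epsilon$ for their queries, by a reduction from distributed learning (see Kane et al., 2019).

Finding a house among a thousand thumbnails is easy, and counting the houses precisely is not. We would therefore like to know whether counting is needed. The lower bounds of Balcan and Hanneke do not decide this. They rest on simulating a class-conditional query by a few label requests, and this simulation already fails for the question "is there a row on this screen in which every image is a house?" Some restriction on queries is necessary, since an unrestricted expert can solve the learning problem and dictate the solution (Kulkarni, Mitter and Tsitsiklis, 1993).

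In this work we allow every question that a constant-depth circuit of moderate size can answer from the labels of the pool. The circuit may depend arbitrarily on the unlabeled data, the hypothesis class and the earlier answers. This covers class-conditional, mistake, seed and region queries on the pool. It also covers nested searches and rough estimates of counts.

**Our Results.** We state the results here for pools and circuits of polynomial or quasi-polynomial size.

1. In the agnostic case, the query complexity of *every* class of VC dimension $d\ge2$ is $\tilde\Theta(d+d\eta^2/\epsilon^2)$ (Theorem 2). No first-order query improves on class-conditional queries by more than logarithmic factors.

2. Under random classification noise, the query complexity of conjunctions and of halfspaces is $\tilde\Theta(d+\alpha d/\epsilon)$ once $d\ge\mathrm{polylog}(1/\epsilon)$ (Theorem 4). For constant $\alpha$ this is the sample complexity of passive learning, up to logarithmic factors. In contrast, $d$ counting queries learn conjunctions. So the sums used by Kontonis, Ma and Tzamos cannot be replaced by any form of search.

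3. For some problems, nested searches do restore exponential savings under random classification noise. We show that one query accounts for all such cases. It is the *grouped* class-conditional query: "point to $u$ examples of this class that lie in the same group." For every class and marginal distribution, a learner that makes $q$ first-order queries can be replaced by one that makes $\tilde O(dq)$ grouped queries (Theorem 7).

The last two results come from a general theorem on noisy labels (Theorem 5). Suppose we change the labels on a random set that is unlikely to contain any given small set of examples. Then a long adaptive sequence of first-order queries will probably receive exactly the same answers, however many labels were changed.

Our proofs use Håstad's (2014) multi-switching lemma. Interaction between a constant-depth circuit and an unbounded party was studied for parity and majority by Chattopadhyay and Santhanam (2012) and Oliveira and Santhanam (2015). The closest precedents we know for Theorem 5 concern a single circuit. They are its insensitivity to a planted clique (Rossman, 2008; Chen and Flum, 2016) and Kelley's (2021) switching lemma for depth two, in which the free variables need only be locally spread.

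## 2. Formal Setting

There is an instance space $\mathcal X$ and a distribution $P_{XY}$ on $\mathcal X\times\{0,1\}$ with marginal $P_X$. We fix a class $\mathbb C$ of VC dimension $d$. The error of a classifier is $\mathrm{err}(h)=\Pr[h(X)\ne Y]$, and its *excess error* is $\mathrm{err}(h)-\inf_{h'\in\mathbb C}\mathrm{err}(h')$. The *distance* between two classifiers is the $P_X$-probability that they disagree.

The *pool* is an i.i.d. sample $(x_1,y_1),\dots,(x_n,y_n)$ with $n\ge2$. The learner sees only the $x_i$. A *query of depth $D$* is a Boolean circuit with at most $n$ AND and OR gates of unbounded fan-in, and at most $D$ gates on any path. Its inputs are constants, labels $y_i$ and negated labels. The learner chooses each circuit using the unlabeled pool, its random coins and the earlier answers, and receives the circuit's output. At the end it may return any classifier.

Consider a fixed first-order sentence about the pool, whose atoms are labels and arbitrary relations among the unlabeled examples. Expanding its quantifiers gives a circuit of constant depth and polynomial size. Using one parameter $n$ for both the pool and the circuits loses nothing, because the learner may ignore part of the pool. Section 5 treats queries that return examples.

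**Definition 1.** For a family $\mathbb D$ of distributions, $\mathrm{QC}_{D,n}(\epsilon,\mathbb C,\mathbb D)$ is the least $q$ such that some learner makes at most $q$ queries of depth $D$ and, for every $P_{XY}\in\mathbb D$, achieves excess error at most $\epsilon$ with probability at least $3/4$. It is infinite if no learner does so.

Throughout, $D$ is fixed and all constants may depend on it. We write $L=\log_2 n$. A tilde hides factors polylogarithmic in $n$, $d$ and $1/\epsilon$.

Once the unlabeled pool and the coins are fixed, a learner becomes a deterministic *strategy*. Its *transcript* $\mathrm{tr}(y)\in\{0,1\}^q$ is the sequence of answers on the label vector $y$, and it determines the output. Since $n$ queries reveal all labels, we only consider $q\le n$. For $A\subseteq[n]$, we write $y\oplus A$ for $y$ with the labels in $A$ flipped.

## 3. The General Agnostic Case

We first place no restriction on the form of the noise. Let $\mathrm{Agnostic}(\mathbb C,\eta)$ be the family of distributions with $\inf_{h\in\mathbb C}\mathrm{err}(h)\le\eta$.

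**Theorem 2.** *For every class $\mathbb C$ of VC dimension $d\ge2$, every $\eta\in[0,1/2)$ and every $\epsilon\in(0,1/16]$,*
$$\mathrm{QC}_{D,n}(\epsilon,\mathbb C,\mathrm{Agnostic}(\mathbb C,\eta))=\Omega\Big(d+\frac{d\eta^2}{\epsilon^2L^{2D+1}}\Big).$$
*If $n$ exceeds a fixed polynomial in $d/\epsilon$, then $\tilde O(d+d\eta^2/\epsilon^2)$ queries of depth one suffice.*

Hanneke (2025) showed that label requests achieve the same leading term $d\eta^2/\epsilon^2$. Where that term dominates, first-order queries therefore gain only logarithmic factors over ordinary active learning.

### 3.1 Proof of the Lower Bound

A *$p$-random restriction* treats the variables independently. It leaves each one free with probability $p$, and otherwise sets it to a uniform bit. Put
$$\ell=\lceil\log_2(2n^2)\rceil=\Theta(L),\qquad p_0=(48\ell)^{-D}.$$
The following consequence of the multi-switching lemma is proved in Appendix A.

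**Lemma 3.** *There is a constant $C_1\ge1$ such that, for every strategy with $1\le q\le n$ queries, a $p_0$-random restriction of the labels is* good *with probability at least $0.99$. Here good means that the assignments to the free labels can be partitioned into subcubes, called cells, with three properties:*

1. *Each cell fixes at most $m=C_1qL$ of the free labels.*
2. *The transcript is constant on each cell.*
3. *On each cell, every gate of every query asked there is computed by a decision tree of depth at most $\ell$.*

*The same holds if some labels are first replaced by constants.*

**Proof of the lower bound in Theorem 2.** Like Balcan and Hanneke, we use the hard distributions of Beygelzimer, Dasgupta and Langford (2009). We generate their slightly biased labels by a random restriction, an idea used for the coin problem by Cohen, Ganor and Raz (2014).

Lemma 9 in Appendix A gives $q\ge d/6$. This suffices if $\eta<8\epsilon/p_0$, so assume that $\gamma=2\epsilon/\eta$ is at most $p_0/4$.

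Let $a_0,\dots,a_{d-1}$ be shattered by $\mathbb C$. The point $a_0$ has mass $1-2\eta$ and label $0$. For $j\ge1$, the point $a_j$ has mass $2\eta/(d-1)$ and has label $1$ with probability $1/2+\gamma b_j$. The vector $b\in\{\pm1\}^{d-1}$ is uniformly random. The best error in $\mathbb C$ is at most $\eta$.

A classifier that predicts the less likely label at a fraction $\phi$ of $a_1,\dots,a_{d-1}$ has excess error at least $4\gamma\eta\phi=8\epsilon\phi$. A successful learner therefore has
$$\mathbb E\phi\le\tfrac34\cdot\tfrac18+\tfrac14=\tfrac{11}{32}.$$

Generate the labels of the pool points at $a_1,\dots,a_{d-1}$ in two steps. First draw a $p_0$-random restriction. Then set each free label at $a_j$ to $1$ with probability $1/2+\gamma'b_j$, where $\gamma'=\gamma/p_0\le1/4$. This gives the correct distribution, and the restriction is independent of $b$.

Condition on the unlabeled pool, the coins and a good restriction. The output is now a function of the cell containing the labels. Let $Q_b$ be the distribution of that cell, and let $N_j$ be the number of free labels at $a_j$ that it fixes. Let $b^j$ be $b$ with its $j$th sign reversed.

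The log-likelihood ratio of a cell under $b$ and $b^j$ is a sum over those $N_j$ labels. The cell of $y$ leaves label $i$ unfixed exactly when $y$ and $y\oplus\{i\}$ lie in the same cell. This event does not depend on $y_i$. Hence
$$\mathrm{KL}(Q_b\|Q_{b^j})=\mathbb E_b[N_j]\cdot2\gamma'\ln\frac{1+2\gamma'}{1-2\gamma'}\le16\gamma'^2\,\mathbb E_b[N_j].$$

The probabilities of predicting wrongly at $a_j$ under $b$ and under $b^j$ sum to at least $1-\mathrm{TV}(Q_b,Q_{b^j})$. We average over $b$ and $j$, and use Pinsker's inequality, Jensen's inequality and $\sum_jN_j\le m$. Removing the conditioning gives
$$\mathbb E\phi\ge\frac{0.99}2\Big(1-\sqrt{8\gamma'^2m/(d-1)}\Big).$$
This exceeds $11/32$ if the square root is at most $1/4$. Thus $C_1qL=m>(d-1)p_0^2\eta^2/(512\epsilon^2)$, as required. ∎

### 3.2 Upper Bound

The upper bound is due to Balcan and Hanneke. We include a short version of their refining step, to confirm that a polynomial pool suffices.

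Suppose the first $s$ labels are known, and let $h\in\mathbb C$ minimize the error on them. The relative deviation bound (Vapnik, 1998) gives $\mathbb E\,\mathrm{err}(h)=O(\eta+d\log(2s)/s)$. So $h$ makes $O(\eta s+d\log(2s))$ mistakes in expectation on the next $s$ points.

Whether $h$ errs on a given set is a single OR gate, or equivalently two class-conditional queries. Binary search finds each mistake with $O(\log(2s))$ such queries, and one more query confirms that none remain. We then know $2s$ labels.

By doubling, we obtain $s^*$ labels with $\tilde O(d+\eta s^*)$ queries in expectation. Markov's inequality turns this into a fixed budget. Empirical risk minimization on $s^*=\tilde O(d(\eta+\epsilon)/\epsilon^2)$ examples completes the proof of Theorem 2. ∎

## 4. Bounded Noise

The preceding argument depends on labels that are almost fair coins. We now turn to labels that are usually correct, where it no longer applies.

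Fix $\alpha\in(0,1/4]$. Under *random classification noise*, denoted $\mathrm{RCN}(\mathbb C,\alpha)$, there is a target $h^*\in\mathbb C$, and each label is $h^*(x)$ flipped independently with probability $\alpha$. The excess error of a classifier is then $1-2\alpha$ times its distance from $h^*$. We write $\mathrm{RCN}(\mathbb C,\alpha;P_X)$ for the subfamily with marginal $P_X$. The larger *bounded noise* family allows any flip probability of at most $\alpha$ at each $x$.

**Theorem 4.** *There is a constant $C$ such that the following holds. Let $\mathbb C$ be the class of monotone conjunctions on $\{0,1\}^d$. If $\epsilon\le1/16$, $n\ge1/\epsilon$ and $d\ge CL^6$, then*
$$\mathrm{QC}_{D,n}(\epsilon,\mathbb C,\mathrm{RCN}(\mathbb C,\alpha))=\Omega\Big(d+\frac{\alpha d}{\epsilon L^{D+8}}\Big).$$

The bound extends to bounded noise and to every class containing the monotone conjunctions, such as halfspaces, axis-parallel boxes and decision lists. For these three classes it is tight up to logarithmic factors. Indeed, $s^*=\tilde O(d/\epsilon)$ labeled examples suffice under bounded noise (Massart and Nédélec, 2006), and Section 3.2 obtains them with $\tilde O(d+\alpha d/\epsilon)$ queries.

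Counting removes the dependence on $\epsilon$ altogether, by Kearns's (1998) algorithm for conjunctions. For each variable $j$, ask whether
$$\sum_{i:\,x_{ij}=0}(y_i-\alpha)\le\frac{(1-2\alpha)\epsilon n}{2d},$$
and return the conjunction of the variables that pass. The sum has mean $(1-2\alpha)n\Pr[X_j=0,\ h^*(X)=1]$. Suppose $n$ is at least a large constant times $(d/\epsilon)^2\log d$. By Hoeffding's inequality, with probability at least $3/4$ all target variables pass, and each passing variable rejects positive examples of mass at most $\epsilon/d$. Thus $d$ counting queries suffice.

### 4.1 Changes That Queries Do Not Notice

We now state the main technical result of the paper.

**Theorem 5.** *There are constants $C_2\ge1$ and $c_2\in(0,1]$ for which the following holds with*
$$r=\lceil C_2L\rceil,\qquad p=c_2\alpha/L^{D+1}.$$
*Let $Y\in\{0,1\}^n$ be a fixed vector with each bit flipped independently with probability $\alpha$. Let $A\subseteq[n]$ be a random set, independent of $Y$, such that*
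$$\Pr[T\subseteq A]\le\rho\,p^{|T|-1}\qquad\text{whenever }1\le|T|\le r.\tag{1}$$
*If $1\le q\le n$ and $\rho\le p/(qL)$, then every $q$-query strategy satisfies*
$$\Pr[\mathrm{tr}(Y\oplus A)\ne\mathrm{tr}(Y)]\le1/20.$$

Condition (1) is a local form of the *spread* condition of Alweiss et al. (2021) and Frankston et al. (2021). It constrains only sets of logarithmic size. This is essential, because in our applications $A$ is cut out by a hypothesis, and so its elements are highly dependent at larger scales. In particular, we cannot treat $A$ as the free set of a random restriction. Instead we show that any change in the transcript has a small witness inside $A$.

Call $U\subseteq[n]$ *quiet for $y$* if the following holds on the cube $\{y\oplus T:T\subseteq U\}$. Every query asked on $y$ is constant, and each gate of these queries is computed by a decision tree of depth at most $\ell$.

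**Lemma 6.** *For every strategy, every $y$ and every $r\ge1$, there is a family $\mathcal W$ of nonempty sets of size at most $r$ such that:*

(a) *If $\mathrm{tr}(y\oplus A)\ne\mathrm{tr}(y)$, then $A$ contains a member of $\mathcal W$.*

(b) *A quiet set contains at most $(2n^2r)^D(2\ell)^r$ members of $\mathcal W$, and all of them have size exactly $r$.*

The proof is in Appendix B. We combine the lemma with a second moment calculation, similar to that of Mossel et al. (2022).

**Proof of Theorem 5.** Let $\sigma=\alpha p_0$. Choose $C_2$ so that $(2n^2r)^D2^{-r}\le0.01$. Since $p/\sigma=O(c_2/L)$, we can then choose $c_2$ so that
$$p\le\frac{\sigma}{\max\{r,4\ell\}}\qquad\text{and}\qquad2\sqrt{eC_1rp/\sigma}\le0.03.$$

Let $R\subseteq[n]$ contain each index independently with probability $\sigma$, independently of $Y$. Call $R$ *tame for $y$* if there is a set $J$ with $|J|\le m=C_1qL$ such that $R\setminus J$ is quiet for $y$. We first show that
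$$\Pr[R\text{ is tame for }Y]\ge0.99.\tag{2}$$

To generate $Y$, mark each index with probability $2\alpha$ and leave the unmarked bits unchanged. Apply a $p_0$-random restriction to the marked bits, and let $R'$ be its free set. Finally, fill the bits in $R'$ uniformly. If the restriction is good, then $R'$ is tame for $Y$: take $J$ to be the set of free labels fixed by the cell of $Y$.

Given $Y$, the events $i\in R'$ are independent. Each has probability $p_0$ if bit $i$ was flipped, and $\alpha p_0/(1-\alpha)$ otherwise. Both values are at least $\sigma$. We can therefore thin $R'$ to a set $R$ that has the required distribution and is independent of $Y$. Subsets of tame sets are tame, so Lemma 3 gives (2).

Now fix $Y=y$, and take $\mathcal W$ from Lemma 6. Whenever $A$ contains a member of $\mathcal W$, select one by a fixed rule. Let $\nu(W)$ be the probability that $W$ is selected. Define the following functions of $R$:
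$$Z=\sum_{W\subseteq R}\nu(W)\sigma^{-|W|},\qquad Z_i=\sum_{W:\ i\in W\subseteq R}\nu(W)\sigma^{-|W|}.$$
Then $\mathbb EZ=\sum_W\nu(W)\le1$. By Lemma 6(a), $\mathbb EZ$ bounds the probability that $A$ changes the transcript on $y$.

Put $\Lambda=\sum_i\mathbb EZ_i^2$. Expanding the squares gives
$$\Lambda=\sum_{W,W'}\nu(W)\nu(W')\,|W\cap W'|\,\sigma^{-|W\cap W'|}\ \ge\ \sum_{W,W'}\nu(W)\nu(W')\big(\sigma^{-|W\cap W'|}-1\big)=\mathrm{Var}\,Z.$$
For each $W$, group the sets $W'$ according to $T=W\cap W'$. Since $\sum_{W'\supseteq T}\nu(W')\le\Pr[T\subseteq A]$, condition (1) gives
$$\Lambda\le\sum_{j=1}^r\binom rj\,j\,\sigma^{-j}\rho\,p^{j-1}=\frac{r\rho}\sigma\Big(1+\frac p\sigma\Big)^{r-1}\le\frac{er\rho}\sigma.$$

Suppose $R$ is tame. Each $W\subseteq R$ either meets $J$ or lies in the quiet set $R\setminus J$. In the second case $|W|=r$, and so $\nu(W)\le p^r$. Lemma 6(b) and Cauchy–Schwarz give
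$$Z\le\sum_{i\in J}Z_i+(2n^2r)^D(2\ell p/\sigma)^r\le\Big(m\sum_iZ_i^2\Big)^{1/2}+0.01.$$
The event that $R$ is not tame contributes at most $\Pr[R\text{ not tame}]+\sqrt{\mathrm{Var}\,Z}$ to $\mathbb EZ$. Therefore
$$\mathbb EZ\le2\sqrt{m\Lambda}+0.01+\Pr[R\text{ is not tame for }y].$$

Finally, $m\Lambda\le eC_1rp/\sigma$ because $\rho\le p/(qL)$. Averaging over $y$ and using (2), the transcript changes with probability at most $0.03+0.01+0.01$. ∎

### 4.2 Proof of the Lower Bound

**Proof of Theorem 4.** Let $\epsilon_1=128\epsilon$. Lemma 9 gives $q\ge d/6$, which suffices if $2\epsilon_1>p$. Assume then that $2\epsilon_1\le p$. Set
$$s=\lceil2L\rceil+8,\qquad a=\lceil400\,srL\rceil=O(L^3),\qquad N=\lfloor d/a^2\rfloor,\qquad\lambda=\epsilon_1^{1/a}.$$
For $C$ large we have $N\ge d/(2a^2)$. Since $1/\epsilon_1\le n$, we also have $\lambda^{-sr}\le2^{1/400}$.

*The distribution.* Arrange $Na^2$ of the variables in $N$ grids of size $a\times a$. To draw an instance, choose a grid uniformly and choose one variable uniformly from each of its rows. Set these $a$ variables to $0$ and all others to $1$.

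To draw the target, declare each grid *on* or *off* by a fair coin. All variables of an off grid belong to the conjunction, so all its instances are negative. Each variable of an on grid is left out of the conjunction independently with probability $\lambda$.

Let $F$ be the fraction of positive instances in an on grid. It is the product, over the rows, of the fraction of variables left out. Hence $\mathbb EF=\epsilon_1$ and
$$\mathbb EF^2=\epsilon_1^2\Big(1+\frac{\lambda^{-1}-1}a\Big)^a\le\epsilon_1^2\exp(\lambda^{-1}-1)\le\epsilon_1^2\Big(1+\frac1{400}\Big).$$
By Chebyshev's inequality, $\Pr[F<\epsilon_1/2]\le0.01$.

*The learner must notice when a grid is turned on.* Guess that a grid is on if the learner's output is positive on at least an $\epsilon_1/4$ fraction of its instances. Consider a grid that is off or has $F\ge\epsilon_1/2$. A wrong guess means that the output disagrees with the target on at least an $\epsilon_1/4=32\epsilon$ fraction of its instances. A successful output is within distance $2\epsilon$ of the target, so this happens for at most $N/16$ grids. The guess for a uniformly random grid $j$ is therefore wrong with probability at most $1/4+1/16+0.01<1/3$.

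Draw a target $h$ and a uniform grid $j$. If $j$ is off, form $h'$ from $h$ by redrawing $j$ as an on grid. Otherwise let $h'=h$. Run the learner on $h$ and on $h'$, with the same unlabeled pool, coins and noise. Let $\mathcal E$ be the event that the two transcripts differ.

Given that $j$ is off in $h$, the pair $(h',j)$ is distributed as a target and a grid conditioned on that grid being on. If the transcripts agree, one of the two guesses for $j$ is wrong. Hence
$$\tfrac23>\Pr[\text{wrong}\mid\text{off}]+\Pr[\text{wrong}\mid\text{on}]\ge1-\Pr[\mathcal E\mid j\text{ is off in }h]=1-2\Pr[\mathcal E].$$
Thus $\Pr[\mathcal E]>1/6$.

*Turning on a grid is a spread change.* Two pool points share $s$ or more zeros with probability at most $\binom as a^{-s}\le1/s!\le1/(128n^2)$. So with probability at least $0.99$ no pair does. Condition on such a pool, on $h$ and on the coins.

Let $A=\{i:h'(x_i)\ne h(x_i)\}$, which is independent of the noise. A set $T$ of size $t\in[1,r]$ can lie in $A$ only if all its points come from grid $j$ and all their zero variables are left out of $h'$. The number of these variables is at least $at-s\binom t2\ge at-sr(t-1)$. Therefore
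$$\Pr[T\subseteq A]\le\frac1N\lambda^{at-sr(t-1)}\le\frac{\epsilon_1}N(2\epsilon_1)^{t-1}\le\frac{\epsilon_1}Np^{t-1}.$$

If $\epsilon_1/N\le p/(qL)$, Theorem 5 gives $\Pr[\mathcal E]\le0.05+0.01$, a contradiction. Hence $q>pN/(\epsilon_1L)=\Omega(\alpha d/(\epsilon L^{D+8}))$. ∎

**Note:** Some upper bound on $n$ is necessary. With $n=2^{O(d)}/\epsilon$, every instance of non-negligible mass appears many times in the pool. A circuit can then remove the noise by taking majorities of $O(d)$ copies.

### 4.3 A Complete Query

A *grouped class-conditional query* consists of a label, a list of groups of pool examples, and a number $u$. The expert points to $u$ examples with that label in a common group, or reports that there are none. We will use only whether they exist. The case $u=1$ is the ordinary class-conditional query.

Larger values of $u$ can help greatly. For intervals under the uniform distribution on $[0,1]$, the lower bound of Balcan and Hanneke for ordinary queries is $\Omega(\alpha/\epsilon)$. With grouped queries, we can cut $[0,1]$ into $O(1/\epsilon)$ pieces and take $O(\log(1/\epsilon))$ examples from each. Binary searches over the groups with a positive majority then locate the interval with $O(\log(1/\epsilon))$ queries. The next theorem shows that grouped queries capture every gain of this kind.

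**Theorem 7.** *Let $\mathbb C$ be any class of VC dimension $d\ge1$, let $P_X$ be any marginal, and let $n\ge\max\{d,1/\epsilon,1/\alpha\}$. Suppose*
$$q=\mathrm{QC}_{D,n}(\epsilon,\mathbb C,\mathrm{RCN}(\mathbb C,\alpha;P_X))$$
*is finite. Then some learner achieves excess error $4\epsilon$ on this family, with probability at least $3/4$, using $O(q\,d\,L^{D+4})$ grouped class-conditional queries. Its pool has size $2^{O(L^2)}$, its groups have size $O(L^{2D+8}/\alpha)$, and $u=O(L^{2D+8})$.*

Each of these grouped queries is itself a depth-two circuit of size $2^{L^{O(1)}}$. So consider a fixed $\alpha$, with quasi-polynomial pools and circuits. A problem can be learned with $\mathrm{poly}(d,\log(1/\epsilon))$ first-order queries if and only if it can be learned with $\mathrm{poly}(d,\log(1/\epsilon))$ grouped queries with polylogarithmic $u$.

We do not simulate the given learner. We use its existence, through Theorem 5, to show that an informative grouped query is always available. We then accumulate information, as in Bayesian active learning (e.g., Naghshvar, Javidi and Chaudhuri, 2013).

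Assume $q\ge1$, since otherwise there is nothing to prove. With $p$ and $r$ as in Theorem 5, set
$$\rho=\frac p{500qL},\quad\beta=\frac\rho\alpha,\quad\tau=\frac{n^{-r}}{200},\quad\xi=\frac{\rho p^r}2,\quad k=\Big\lceil\log_2\frac1\xi\Big\rceil,\quad\Delta=\frac p{4k}.$$
Then $\beta\le1/500$, and both $1/\tau$ and $1/\xi$ are $2^{O(L^2)}$.

Let $\mu$ be a distribution on a finite set $V\subseteq\mathbb C$, and let $\epsilon'=\epsilon/(1-2\alpha)$. Call $\mu$ *resolved* if some classifier is within distance $\epsilon'$ of hypotheses of total mass at least $2/3$.

Let $g$ be the majority vote under $\mu$, and let $E_h=\{x:h(x)\ne g(x)\}$. For $H\subseteq V$ and finite $T\subseteq\mathcal X$, define
$$\mu_H(T)=\mu\{h\in H:T\subseteq E_h\},\qquad X_H=\{x:\mu_H(\{x\})>\rho\}.$$
A region $B\subseteq\mathcal X\setminus X_H$ is *admissible* if $g$ is constant on it and $P_X(B)\ge\tau$. It *exposes* $h\in H$ *at level* $\theta$ if $P_X(E_h\mid B)\ge\theta$. A list of regions exposes $h$ if one of its regions does.

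> **Algorithm 1: Find an Informative Query**
>
> **Input:** a distribution $\mu$ on $V$.
>
> 1. Set $H=V$ and $Q=\emptyset$. While $\mu(V\setminus H)<\beta$ and $P_X(X_H)\ge1/(100n)$: read fresh examples until one, $x$, lies in $X_H$; add it to $Q$; and delete from $H$ every $h$ with $x\in E_h$.
> 2. If $\mu(V\setminus H)\ge\beta$, ask whether $g$ makes a mistake on $Q$, and stop.
> 3. Set $H'=H$ and start an empty list. While some admissible region exposes, at level $p/2$, hypotheses in $H'$ of total mass at least $\xi$: append the region to the list, and delete from $H'$ all hypotheses it exposes at that level.
> 4. Set $\theta=p/2$. While the list exposes mass at least $0.02$ of $H$ at level $\theta-\Delta$: decrease $\theta$ by $\Delta$, split the list as evenly as possible, and keep the part that exposes more mass at the new level $\theta$.
> 5. From each region in the list, draw a group of $w=\lceil96\alpha\Delta^{-2}\ln(4/\xi)\rceil$ fresh examples. Ask whether some group contains at least $u=\lceil w(\alpha+(1-2\alpha)(\theta-\Delta/2))\rceil$ mistakes of $g$.

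In Step 5, $g$ is constant on each group. In Step 2, each example may be taken as its own group. So either question costs two grouped class-conditional queries, one for each label. The values of $w$ and $u$ satisfy the bounds in Theorem 7.

**Lemma 8.** *Suppose $\mu$ is not resolved and the target $h$ is drawn from $\mu$. Then Algorithm 1 reads $2^{O(L^2)}$ examples in expectation. Given the examples read in Step 1, the answer has mutual information at least $\beta/128$ nats with $h$.*

**Proof.** The unlabeled examples are independent of $h$. We will find two sets of hypotheses, of masses at least $\beta$ and $1/4$, such that the probability of "yes" differs by at least $1/8$ between any two hypotheses from different sets. The variance of this probability over $h\sim\mu$ is then at least $\beta/256$. By Pinsker's inequality, the mutual information is at least twice the variance.

*Steps 1 and 2.* Each iteration of Step 1 deletes mass greater than $\rho=\alpha\beta$. It deletes mass at most $1/2$, because $g$ is the majority vote. So $|Q|\le\lceil1/\alpha\rceil$ and $\mu(H)\ge1/2-\beta\ge1/4$. Step 1 reads at most $100n\lceil1/\alpha\rceil$ examples in expectation.

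Suppose we stop in Step 2. The answer is "no" with probability $(1-\alpha)^{|Q|}$ if $h\in H$, and with probability at most $\alpha(1-\alpha)^{|Q|-1}$ otherwise. The difference is at least $(1-2\alpha)(1-\alpha)^{1/\alpha}\ge1/8$, as required. From now on we may assume that $\mu(H)>1-\beta$ and $P_X(X_H)<1/(100n)$.

*Step 3.* The list has at most $1/\xi$ regions. We claim that $\mu(H\setminus H')\ge0.01$ at the end of this step. Suppose not. For finite $T\subseteq\mathcal X$, let
$$B_T=\{x\notin X_H:\ \mu_{H'}(T\cup\{x\})>p\,\mu_{H'}(T)\}.$$
If $P_X(B_T)\ge2\tau$, then $B_T$ contains an admissible region $B$. Averaging over $x\in B$ and using the stopping condition of Step 3 gives
$$p\,\mu_{H'}(T)\le\sum_{h\in H':\,T\subseteq E_h}\mu(h)P_X(E_h\mid B)\le\frac p2\,\mu_{H'}(T)+\xi.$$
Consequently,
$$P_X(B_T)\ge2\tau\quad\Longrightarrow\quad\mu_{H'}(T)\le\rho p^{r-1}.\tag{3}$$

Consider an independent pool $x_1,\dots,x_n$, and write $x_I=\{x_i:i\in I\}$. With probability at least $0.98$ it has two properties:

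- No $x_i$ lies in $X_H$.
- Whenever $1\le|I|<r$, $i\notin I$ and $P_X(B_{x_I})<2\tau$, we have $x_i\notin B_{x_I}$.

Each property fails with probability at most $0.01$. For the second, there are at most $n^r$ pairs $(I,i)$, and each fails with probability less than $2\tau$.

For such a pool, $\mu_{H'}(x_I)\le\rho p^{|I|-1}$ whenever $1\le|I|\le r$. This follows by induction on $|I|$. The first property gives the case $|I|=1$. When an index $i$ is added to $I$, either (3) applies to $x_I$, or $x_i\notin B_{x_I}$ and the mass is multiplied by at most $p$.

Let $A=\{i:x_i\in E_h\}$ if $h\in H'$, and $A=\emptyset$ otherwise. We have shown that $A$ satisfies (1). Run the given $q$-query learner on noisy labels of $g$, and call its output $\hat h_0$. Run it also on labels of $h$, with the same pool, coins and noise. By Theorem 5, the two outputs differ with probability at most
$$0.05+0.02+\mu(V\setminus H')\le0.082.$$
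So $\hat h_0$ is within distance $\epsilon'$ of $h$ with probability at least $0.668>2/3$. But $\hat h_0$ is independent of $h$, so $\mu$ is resolved. This contradiction proves the claim.

*Step 4.* By the claim, the list initially exposes mass at least $0.01$ at level $\theta$. Each iteration preserves this. After $k$ iterations, a single admissible region $B$ would expose mass at least $0.01$ at level $p/4$. However, $\sum_{h\in H}\mu(h)P_X(E_h\mid B)\le\rho$, since $B$ avoids $X_H$. By Markov's inequality, $B$ exposes mass at most $4\rho/p<0.01$ at that level.

So Step 4 stops after fewer than $k$ iterations. At that point, mass at least $0.01\ge\beta$ is exposed at level $\theta$. Also, a subset of $H$ of mass at least $1-\beta-0.02\ge1/4$ is not exposed at level $\theta-\Delta$.

*Step 5.* This step reads at most $w/(\tau\xi)$ examples in expectation. The number of mistakes of $g$ in the group from $B$ is binomial, with rate $\alpha+(1-2\alpha)P_X(E_h\mid B)$. The rates corresponding to $\theta$ and $\theta-\Delta$ lie in $[\alpha,2\alpha]$. Each is at least $\Delta/4$ away from the rate that defines $u$.

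By a Chernoff bound, a group whose region has $P_X(E_h\mid B)\ge\theta$ or $P_X(E_h\mid B)<\theta-\Delta$ falls on the wrong side of $u$ with probability at most $\exp(-w\Delta^2/(96\alpha))\le\xi/4$. There are at most $1/\xi$ groups. The answer is therefore "yes" with probability at least $3/4$ on the first set of hypotheses, and at most $1/4$ on the second. ∎

**Proof of Theorem 7.** Let $V\subseteq\mathbb C$ be an $\epsilon_0$-cover under $P_X$, where $\epsilon_0=2^{-C_3L^2}\le\epsilon$ for a large constant $C_3$. We can take $\ln|V|=O(C_3dL^2)$ (Haussler, 1995).

First suppose the target is drawn from a known prior on $V$. While the posterior is not resolved, run Algorithm 1 on it with fresh examples, and update it. Then return a classifier witnessing that the posterior is resolved. This classifier is within distance $\epsilon'$ of the target with probability at least $2/3$.

By Lemma 8, each round lowers the entropy of the posterior by at least $\beta/128$ in expectation. The expected number of rounds is thus at most $128\ln|V|/\beta=O(q\,d\,L^{D+4})$. The expected number of examples read is at most $2^{O(L^2)}\ln|V|$, where the constant in the exponent does not depend on $C_3$. Halt if either quantity exceeds $60$ times its bound. The success probability remains at least $2/3-1/30>3/5$.

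These budgets do not depend on the prior, and $V$ is finite. By the minimax theorem, a single randomized learner with these budgets succeeds with probability at least $3/5$ for every target in $V$.

Repeat this learner a constant number of times, so that with probability at least $0.9$ more than half of the outputs are within $\epsilon'$ of the target. Return an output that is within $2\epsilon'$ of more than half of the outputs. On that event such an output exists, and it is within $3\epsilon'$ of the target.

Finally, let the target be any $h^*\in\mathbb C$. For $C_3$ large, its nearest neighbor in $V$ agrees with it on the whole pool with probability at least $0.99$. So with probability at least $0.89$ the excess error is at most $(1-2\alpha)(3\epsilon'+\epsilon_0)\le4\epsilon$. ∎

## 5. Other Types of Queries

The lower bounds also apply when the expert returns an example, or a tuple of bounded length, that has a first-order property. An expert who may return any such witness may return the first one. Binary search recovers that witness with $O(L)$ yes/no queries whose depth is larger by one.

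Limited counting is covered as well. Counts up to a fixed relative error, such as one percent, can be computed by polynomial-size circuits of constant depth (Stockmeyer, 1983; Ajtai and Ben-Or, 1984). Any function of $w$ labels has a depth-two circuit of size $O(2^w)$. So allowing exact counts over polylogarithmically many examples changes the bounds only by logarithmic factors.

Our results do not cover queries whose answers use information beyond the labels of the pool. Examples are comparison queries (Kane et al., 2017) and searches answered from the noiseless target (Beygelzimer et al., 2016).

## 6. Conclusions

The fragility that Balcan and Hanneke found in class-conditional queries is shared by every first-order query. It holds for all classes under agnostic noise, and for conjunctions and halfspaces already under random classification noise, where precise counting avoids it. When first-order queries do overcome random classification noise, the grouped class-conditional query does too.

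The learner in Theorem 7 uses the marginal and the noise rate, and it is not computationally efficient. We leave open whether its factor of $d$ and its quasi-polynomial pool can be avoided, and whether a similar completeness theorem holds for general bounded noise.

## Appendix A. Useful Facts

**Lemma 9.** *Let $\mathbb C$ have VC dimension $d\ge2$, and let $\epsilon\le1/16$ and $0\le\alpha\le1/4$. Then $\mathrm{QC}_{D,n}(\epsilon,\mathbb C,\mathrm{RCN}(\mathbb C,\alpha))\ge d/6$.*

**Proof.** Take the uniform marginal on $d$ shattered points, and a uniformly random target labeling of them. A successful output is within distance $1/8$ of the target. Given the unlabeled pool and the coins, there are at most $2^q$ possible outputs. By Hoeffding's inequality, each is that close to at most an $e^{-9d/32}$ fraction of the targets. Hence $2^qe^{-9d/32}\ge3/4$, which gives $q\ge d/6$. ∎

We use Håstad's (2014) multi-switching lemma in the form stated by Tal (2017).

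**Fact 10.** *Let $F_1,\dots,F_M$ be DNF or CNF formulas of width at most $w$, and apply a $p$-random restriction. Except with probability at most $M(24pw)^t$, there is a decision tree of depth at most $t$ such that, at each of its leaves, every restricted $F_i$ is computed by a decision tree of depth at most $\lceil\log_2(2M)\rceil$.*

**Proof of Lemma 3.** We iterate Fact 10 in the standard way. Fix a sequence of answers $\pi\in\{0,1\}^q$. It determines $q$ circuits, with at most $n^2$ gates in all. Inputs have height $0$, and the height of a gate is one more than the largest height of its children.

Let $t=q+\lceil\log_2(100Dn^2)\rceil$. Write the restriction as a composition of $D$ independent $1/(48\ell)$-random restrictions. We claim that after $j$ of them, except with probability $jn^22^{-t}$, there is a decision tree of depth at most $(2^j-1)t$ with the following property. At each of its leaves, every node of height at most $j$ has a decision tree of depth at most $\ell$.

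The claim is clear for $j=0$. Suppose it holds for $j$. At each leaf, every gate of height $j+1$ is a DNF or CNF of width at most $\ell$. Apply Fact 10 at each leaf, using the next restriction and depth $2^jt$. The total failure probability is at most
$$2^{(2^j-1)t}\cdot n^22^{-2^jt}=n^22^{-t}.$$
Restrict the old tree, and attach the new trees at its surviving leaves. This proves the claim for $j+1$.

For $j=D$, extend the tree by evaluating the $q$ output gates. Its depth is then at most $2^Dt+q\ell\le C_1qL$. The leaves at which the outputs equal $\pi$ partition the assignments whose transcript is $\pi$. We take these leaves as cells. A union bound over $\pi$ gives failure probability at most $2^qDn^22^{-t}\le0.01$. ∎

## Appendix B. Small Witnesses

**Proof of Lemma 6.** Consider the circuits asked on $y$. They have at most $n^2$ gates in all. For a gate or input $v$, write $v(T)$ for its value on $y\oplus T$.

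A *block* for $(v,T)$ is an inclusion-minimal set $B\subseteq[n]\setminus T$ with $v(T\cup B)\ne v(T)$. The *controlling value* of an OR gate is $1$, and that of an AND gate is $0$. Fix an order on the children of each gate.

A *walk* starts in a state $(v,\emptyset)$, where $v$ is any gate. From a state $(v,T)$ it may make either of two moves:

- **Descend.** Replace $v$ by a child of $v$ that is a gate.
- **Flip.** If some child of $v$ has the controlling value of $v$ at $T$, let $v'$ be the first such child. Replace $T$ by $T\cup B$, where $B$ is any block for $(v',T)$.

A state is *reachable* if some walk arrives at it. The family $\mathcal W$ consists of two kinds of sets:

1. the sets $T$ with $|T|\le r$ and $f(T)\ne f(\emptyset)$ for some output gate $f$;
2. the sets $T$ with $|T|=r$ that occur in a reachable state.

*Proof of (a).* Assume that $A$ contains no set of the second kind. We prove the following statement by induction on the height of $v$.

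> (∗) Let $T\subseteq A$ with $|T|<r$. If $v$ is an input, or if $(v,T)$ is reachable, then there is a set $T'$ with $T\subseteq T'\subseteq A$, $|T'|\le r$ and $v(T')=v(A)$.

If $v$ is an input whose variable lies in $A$, add that variable to $T$. For any other input take $T'=T$. Now let $v$ be an OR gate. The AND case is symmetric.

If $v(A)=1$, choose a child $v'$ with $v'(A)=1$. Applying (∗) to $(v',T)$ gives a set $T'$ with $v'(T')=1$, and hence $v(T')=1$.

If $v(A)=0$, repeat the following step as long as $v(T)=1$. Let $v'$ be the first child with $v'(T)=1$. Since $v'(A)=0$, applying (∗) to $(v',T)$ gives a set $T''$ with $T\subseteq T''\subseteq A$, $|T''|\le r$ and $v'(T'')=0$. So $T''\setminus T$ contains a block $B$ for $(v',T)$. The state $(v,T\cup B)$ is reachable, and $T\cup B$ is a subset of $A$ of size at most $r$. By our assumption on $A$, its size is less than $r$. Replace $T$ by $T\cup B$.

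Blocks are nonempty, so this process ends, and it ends with $v(T)=0$. This proves (∗).

If $\mathrm{tr}(y\oplus A)\ne\mathrm{tr}(y)$, then some output gate $f$ has $f(A)\ne f(\emptyset)$. Applying (∗) to $(f,\emptyset)$ gives a set of the first kind inside $A$.

*Proof of (b).* Let $U$ be quiet. It contains no set of the first kind.

For $T\subseteq U$ and any node $v'$, we claim that $U$ contains at most $\ell^s$ blocks of size $s$ for $(v',T)$. Fix a decision tree of depth at most $\ell$ for $v'$ on the cube of $U$. Let $B\subseteq U$ be such a block, and let $B'\subsetneq B$. By minimality,
$$v'(T\cup B')=v'(T)\ne v'(T\cup B).$$
So the path that the tree follows on $y\oplus(T\cup B')$ reads an element of $B\setminus B'$. Starting from $B'=\emptyset$, we can therefore specify $B$ one element at a time, with at most $\ell$ choices for each. This proves the claim.

Now consider a walk that reaches a subset of $U$ of size $r$, and stop it as soon as it does. It visits at most $D$ gates. Record these gates, together with the value of $|T|$ on arrival at each. There are at most $(n^2r+1)^D\le(2n^2r)^D$ possible records.

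Record also the sizes of the successive blocks. They are positive and sum to $r$, so there are at most $2^r$ possibilities. These records determine the gate at which each flip occurs. That gate and the current set $T$ determine the child $v'$. By the claim, there are then at most $\ell^r$ choices for the blocks themselves. The product of the three counts is $(2n^2r)^D(2\ell)^r$. ∎
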